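# A Short Proof of the Consistency of Median Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Clémençon, Depecker and Vayatis (2013) on ranking forests states that a Kendall τ median of AUC-consistent randomized scoring rules is itself AUC-consistent. This note derives the theorem from two elementary identities and one chain of inequalities. The proof uses no outside result, and it needs neither Hölder's inequality nor a separate estimate for ties. It also shows that the noise condition in the original statement is unnecessary: it is enough that the posterior probability have an atomless distribution. The companion results on empirical medians are recovered without the theory of U-processes.

**Keywords:** bipartite ranking, AUC criterion, rank aggregation, median scoring rule, Kendall τ, consistency

## 1. Introduction

In bipartite ranking, one learns from binary labels a scoring rule that places positive instances above negative ones. Clémençon, Depecker and Vayatis (2013), cited below as CDV, carried the random forest principle of Breiman (2001) over to this problem. They build several randomized scoring rules and combine them by taking a median for the Kendall τ distance. Their Theorem 16 says that this operation preserves consistency for the AUC criterion. Kendall medians have also been used for ordinal labels (Clémençon, Robbiano and Vayatis, 2013). An analogue of the theorem for permutation-valued predictions is proved under a low-noise assumption in Clémençon, Korba and Sibony (2018).

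The only earlier proof of the theorem that we know is the original one, which rests on two propositions. Proposition 9 of CDV bounds a difference of AUC values by a Kendall distance. Proposition 10 is a partial converse. It quotes a formula for the AUC deficit, applies Hölder's inequality and a noise condition to the inverted pairs, and then treats the tied pairs by a further estimate and a second use of Hölder's inequality.

Here we represent a scoring rule by the set of *ordered* pairs that it ranks strictly. The Kendall distance to an optimal rule is then the probability of an event, and the AUC deficit is the integral of a weight over *the same event*. No tie terms remain. Proposition 9 is replaced by the fact that the weight is at most one, and Proposition 10 by the fact that it is almost surely positive.

The ingredients have precedents, and the contribution lies in putting them together. Writing the distance between rankings with ties as a symmetric difference is classical in social choice (Kemeny, 1959; Barthélemy and Monjardet, 1981). Our deficit identity is a rewriting of a formula of Clémençon, Lugosi and Vayatis (2008), stated with ties in Agarwal (2014). Cutting off small weights is a standard device in classification (Tsybakov, 2004; Bartlett, Jordan and McAuliffe, 2006). For density level sets, Steinwart, Hush and Scovel (2005) showed that risk convergence and convergence in symmetric difference are equivalent when the critical level carries no mass. The use of the triangle inequality for the median is taken from CDV. Finally, controlling classes of pairs through their sections is the idea behind the graph VC dimension of Livni and Mansour (2019).

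Section 2 fixes the notation and Section 3 gives the two identities. Section 4 states the consistency results, and Section 5 concludes. Proofs are in the Appendix, where A.1 and A.2 form the entire proof of the main theorem.

## 2. Probabilistic Setup

*The data.* Let $(X,Y)$ and $(X',Y')$ be independent copies of a random pair in $\mathcal X\times\{-1,+1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$ and $p=\mathbb P\{Y=+1\}$. We suppose $0<p<1$, which is automatic when the law of $\eta(X)$ has no atoms. Set
$$D=\eta(X)-\eta(X'),\qquad G(\varepsilon)=\mathbb P\{|D|\le\varepsilon\}.$$

*Scoring rules and their performance.* A scoring rule is a measurable map $s:\mathcal X\to\mathbb R$. A rule $s^*$ is *optimal* if $\eta(x)<\eta(x')$ implies $s^*(x)<s^*(x')$. The set of optimal rules is denoted by $\mathcal S^*$.

**Definition 1** (AUC) *For a scoring rule $s$,*
$$\mathrm{AUC}(s)=\mathbb E\Big[\mathbb I\{s(X)>s(X')\}+\tfrac12\,\mathbb I\{s(X)=s(X')\}\ \Big|\ Y=+1,\ Y'=-1\Big].$$
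*With $\mathrm{AUC}^*=\sup_s\mathrm{AUC}(s)$, the normalized deficit of $s$ is*
$$R(s)=2p(1-p)\,\big(\mathrm{AUC}^*-\mathrm{AUC}(s)\big).$$

As A.1 confirms, every optimal rule attains the supremum.

## 3. Agreement and Aggregation of Scoring Rules

Given rules $s$ and $t$, let $K_{s,t}(x,x')$ equal $1$ if they put $x$ and $x'$ in opposite strict orders, $1/2$ if exactly one of them ties $x$ and $x'$, and $0$ otherwise.

**Definition 2** (KENDALL DISTANCE AND MEDIAN) *The Kendall distance is $d(s,t)=\mathbb E[K_{s,t}(X,X')]$. A median of $s_1,\dots,s_B$ in a class $\mathcal S$ is any minimizer over $\mathcal S$ of $\Delta_B(s)=\sum_{j=1}^B d(s,s_j)$.*

To each rule $s$ attach the set
$$A_s=\{(x,x')\in\mathcal X^2:\ s(x)>s(x')\}.$$
Subsets of $\mathcal X^2$ are regarded as events concerning $(X,X')$, and $\triangle$ denotes symmetric difference.

**Lemma 3** (TWO IDENTITIES) *For all scoring rules $s,t$ and every $s^*\in\mathcal S^*$,*
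$$d(s,t)=\mathbb P(A_s\triangle A_t),\qquad R(s)=\mathbb E\big[\,|D|\;\mathbb I_{A_s\triangle A_{s^*}}\big].$$
*In particular, $d$ satisfies the triangle inequality.*

## 4. Consistency of Median Scoring Rules

A randomized scoring rule $\widehat s_n(\cdot,Z)$ depends on a training sample $\mathcal D_n$ and on a random variable $Z$ independent of the data. As in CDV, its AUC is averaged over the randomization with the data held fixed. The rule is *AUC-consistent* if this quantity tends to $\mathrm{AUC}^*$ in probability as $n\to\infty$, and *strongly AUC-consistent* if it does so almost surely. All random rules, including medians, are understood to be jointly measurable.

**Theorem 4** (MEDIANS PRESERVE CONSISTENCY) *Let $B\ge1$, let $Z_1,\dots,Z_B$ be independent copies of $Z$, independent of the data, and let $\mathcal S$ be a class of scoring rules. Suppose that:*

- *the law of $\eta(X)$ has no atoms;*
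- *$\mathcal S$ contains an optimal rule;*
- *for every $n$, the rules $\widehat s_n(\cdot,Z_1),\dots,\widehat s_n(\cdot,Z_B)$ have a median $\bar s_n$ in $\mathcal S$.*

*If $\widehat s_n$ is AUC-consistent, so is $\bar s_n$. If $\widehat s_n$ is strongly AUC-consistent, so is $\bar s_n$.*

Theorem 16 of CDV is this statement with the additional hypothesis that, for some $c<\infty$ and $a\in(0,1)$,
$$\mathbb E\big[|\eta(X)-\eta(x)|^{-a}\big]\le c\quad\text{for all }x\in\mathcal X.\tag{1}$$

The proof gives an explicit bound. Let $r_n$ and $\bar r_n$ be the deficits of $\widehat s_n$ and $\bar s_n$, averaged over the randomization. Then
$$\bar r_n\le 2G(\varepsilon)+\frac{2r_n}{\varepsilon}\qquad\text{for every }\varepsilon>0.\tag{2}$$
Since $B$ does not appear in (2), it may vary with $n$.

**Remark 5** (ON RATES) Under (1), Markov's inequality gives $G(\varepsilon)\le c\varepsilon^a$. Taking $\varepsilon=(r_n/c)^{1/(1+a)}$ in (2), or letting $\varepsilon\downarrow0$ if $r_n=0$, yields
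$$\bar r_n\le4c^{1/(1+a)}\,r_n^{a/(1+a)}.$$
This is the rate implicit in the original proof, with constant 4 in place of 3.

**Remark 6** (ON THE ASSUMPTIONS) Removing (1) makes the theorem strictly more general. Take $\eta(x)=x$ on $[0,1]$ and $\mathbb P\{X\le u\}=1/\log(e/u)$ for $0<u\le1$. There are no atoms, but $G(\varepsilon)\ge1/\log^2(e/\varepsilon)$ for $\varepsilon\le1$, so (1) fails for every $a$.

The assumption on atoms cannot be dropped. Let $\mu$ be uniform on four points, and list functions by their values:
$$\eta=(\tfrac13,\tfrac13,\tfrac13,\tfrac23),\quad s^*=(1,2,3,4),\quad \widehat s_n\equiv(3,2,1,4),\quad t=(4,2,1,3).$$
Both $s^*$ and $\widehat s_n$ are optimal. Since $d(t,\widehat s_n)=1/8<3/8=d(s^*,\widehat s_n)$, the median in $\mathcal S=\{s^*,t\}$ is always $t$. Yet $R(t)=1/24$.

*Empirical medians.* In practice $d$ is estimated from a further sample $X'_1,\dots,X'_m$ of independent copies of $X$, by
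$$\widehat d_m(s,t)=\frac1{m(m-1)}\sum_{i\ne l}K_{s,t}(X'_i,X'_l).$$
An *empirical median* is defined as in Definition 2, with $\widehat d_m$ in place of $d$. The class $\mathcal S$ is *VC major* if the sets $\{s>u\}$, for $s\in\mathcal S$ and $u\in\mathbb R$, form a class of finite VC dimension. We adopt the usual measurability conventions for suprema over such classes (Dudley, 1999). The next statement contains Theorem 17 and Corollary 18 of CDV.

**Theorem 7** (EMPIRICAL MEDIANS) *Let $\mathcal S$ be VC major.*

*(i) If $\widetilde s_m$ is an empirical median in $\mathcal S$ of fixed rules $s_1,\dots,s_B$, then $\Delta_B(\widetilde s_m)\to\inf_{\mathcal S}\Delta_B$ almost surely as $m\to\infty$.*

*(ii) Suppose that the law of $\eta(X)$ has no atoms, and that $\mathcal S$ contains an optimal rule and the rules $\widehat s_n(\cdot,Z_j)$, $1\le j\le B$. Let $\widetilde s_{n,m}$ be an empirical median of the latter in $\mathcal S$. If $\widehat s_n$ is AUC-consistent, or strongly so, then the same holds for $\widetilde s_{n,m}$ as $n,m\to\infty$.*

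## 5. Conclusion

The Kendall distance to an optimal rule and the AUC deficit measure one set of pairs, under $\mathbb P$ and under $|D|\cdot\mathbb P$ respectively. When $\eta(X)$ has no atoms, either quantity tends to zero exactly when the other does. This is why a median for the first preserves consistency for the second. A noise condition serves only to give a rate.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Of the two ordered pairs $(x,x')$ and $(x',x)$, the set $A_s\triangle A_t$ contains both if $s$ and $t$ give opposite strict orders, one if exactly one rule gives a tie, and neither otherwise. That is,
$$2K_{s,t}(x,x')=\mathbb I_{A_s\triangle A_t}(x,x')+\mathbb I_{A_s\triangle A_t}(x',x).\tag{3}$$
Taking expectations gives the first identity. The triangle inequality follows from $\mathbb I_{A_s\triangle A_t}=|\mathbb I_{A_s}-\mathbb I_{A_t}|$.

Given $X$ and $X'$, the event $\{Y=+1,Y'=-1\}$ has probability $\eta(X)(1-\eta(X'))$. Hence
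$$
\begin{aligned}
2p(1-p)\big(\mathrm{AUC}(s)-\tfrac12\big)
&=\mathbb E\Big[\eta(X)(1-\eta(X'))\big(\mathbb I\{s(X)>s(X')\}-\mathbb I\{s(X)<s(X')\}\big)\Big]\\
&=\mathbb E[D\,\mathbb I_{A_s}],
\end{aligned}
$$
where the last step exchanges $X$ and $X'$ in the subtracted term. By optimality, $D\ge0$ on $A_{s^*}$ and $D\le0$ off it. So $s^*$ maximizes the AUC, and
$$R(s)=\mathbb E\big[D\,(\mathbb I_{A_{s^*}}-\mathbb I_{A_s})\big]=\mathbb E\big[\,|D|\,\mathbb I_{A_s\triangle A_{s^*}}\big].\qquad\blacksquare$$

### A.2 Proof of Theorem 4

Fix $s^*\in\mathcal S\cap\mathcal S^*$ and write $s_j=\widehat s_n(\cdot,Z_j)$. For every $\varepsilon>0$, Lemma 3 gives
$$
\begin{aligned}
R(\bar s_n)&\le d(\bar s_n,s^*) &&\text{since } |D|\le1\\
&\le\frac1B\sum_{j=1}^B\big(d(\bar s_n,s_j)+d(s_j,s^*)\big) &&\text{by the triangle inequality}\\
&\le\frac2B\sum_{j=1}^B d(s_j,s^*) &&\text{since $\bar s_n$ is a median and } s^*\in\mathcal S\\
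&\le2G(\varepsilon)+\frac2{\varepsilon B}\sum_{j=1}^BR(s_j) &&\text{since } 1\le\mathbb I\{|D|\le\varepsilon\}+|D|/\varepsilon .
\end{aligned}\tag{4}
$$
Averaging over $Z_1,\dots,Z_B$ gives (2).

Since $\eta(X)$ and $\eta(X')$ are independent and have no atoms, $G(\varepsilon)\to\mathbb P\{D=0\}=0$ as $\varepsilon\downarrow0$. Given $\delta>0$, choose $\varepsilon$ with $G(\varepsilon)\le\delta/4$. By (2), for every $n$, the event $\{\bar r_n>\delta\}$ is contained in $\{r_n>\delta\varepsilon/4\}$. So if $r_n\to0$ in probability, or almost surely, the nonnegative sequence $\bar r_n$ does too. $\blacksquare$

**Remark 8** (CLASSES DEPENDING ON $n$) The extension in Remark 22 of CDV follows in the same way. Suppose the median is taken in a class $\mathcal S_n$ that is only known to contain a rule $t_n$ with $R(t_n)\to0$. Take $s^*=\eta$ and compare $\bar s_n$ with $t_n$ in the third line of (4). This adds the term $d(t_n,s^*)\le G(\varepsilon)+R(t_n)/\varepsilon$ to the bound, and both conclusions persist.

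### A.3 Proof of Theorem 7

Let $\mu_m$ be the empirical measure of $X'_1,\dots,X'_m$. We use two classical facts (Vapnik and Chervonenkis, 1971; see Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13).

- A class of sets of VC dimension $V$ cuts out at most $(k+1)^V$ subsets of any $k$ points.
- If the maximal number of subsets that a class $\mathcal C$ cuts out of $k$ points is bounded by a polynomial in $k$, then $\sup_{C\in\mathcal C}|\mu_m(C)-\mu(C)|\to0$ almost surely.

We first show that, for each fixed scoring rule $t$,
$$W_m(t):=\sup_{s\in\mathcal S}\big|\widehat d_m(s,t)-d(s,t)\big|\longrightarrow0\quad\text{almost surely.}\tag{5}$$
Let $\mathcal C$ consist of the sets $\{s>u\}\triangle\{t>v\}$ and $\{s\ge u\}\triangle\{t\ge v\}$, for $s\in\mathcal S$ and $u,v\in\mathbb R$. On finitely many points, a set of the second kind agrees with one of the first kind with slightly smaller thresholds. Thus $\mathcal C$ cuts out at most $(k+1)^{V+1}$ subsets of $k$ points, where $V$ is the VC dimension of the sets $\{s>u\}$.

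Put $A=A_s\triangle A_t$. Fixing either coordinate gives a section of $A$ that belongs to $\mathcal C$, because complementing two sets does not change their symmetric difference. Replacing $\mu_m$ by $\mu$ in one coordinate at a time therefore gives
$$\big|(\mu_m\otimes\mu_m)(A)-(\mu\otimes\mu)(A)\big|\le2\sup_{C\in\mathcal C}|\mu_m(C)-\mu(C)|.$$
By (3), $\widehat d_m(s,t)$ is the proportion of the pairs $(X'_i,X'_l)$, $i\ne l$, that lie in $A$. In particular, $\widehat d_m$ satisfies the triangle inequality. As $A$ avoids the diagonal, $(\mu_m\otimes\mu_m)(A)=(1-1/m)\,\widehat d_m(s,t)$. Hence
$$W_m(t)\le\frac1m+2\sup_{C\in\mathcal C}|\mu_m(C)-\mu(C)|,$$
which proves (5).

(i) The empirical and true objectives differ by at most $\sum_jW_m(s_j)$ on $\mathcal S$. So
$$0\le\Delta_B(\widetilde s_m)-\inf_{\mathcal S}\Delta_B\le2\sum_{j=1}^BW_m(s_j)\longrightarrow0\quad\text{almost surely.}$$

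(ii) Take $s^*$ and $s_j$ as in A.2. The two middle steps of (4) hold for $\widehat d_m$ and the empirical median. Therefore
$$R(\widetilde s_{n,m})\le d(\widetilde s_{n,m},s^*)\le W_m(s^*)+\frac2B\sum_{j=1}^B\widehat d_m(s_j,s^*)\le3W_m(s^*)+\frac2B\sum_{j=1}^Bd(s_j,s^*).$$
By the last step of (4), the deficit of $\widetilde s_{n,m}$, averaged over the randomization, is at most $3W_m(s^*)+2G(\varepsilon)+2r_n/\varepsilon$. The conclusion follows from (5) as in A.2. $\blacksquare$
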